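\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Global controllability in arbitrary time of the 1D Schr\"odinger--Poisson equation from thick control regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control system $iu_t=-u_{xx}+\alpha(x)u+m(u)u+\psi(x)h$ in the energy space $H^1(\R)\cap L^2(|x|\,dx)$. The potential $\alpha$ is Lipschitz, the cutoff $\psi$ is bounded and Lipschitz, and $m(u)$ is a Hartree term. For the 1D Poisson kernel, with either sign, and for every Lipschitz convolution kernel, we prove the following alternative. If $\psi$ is thick, any two states can be joined exactly in any positive time. If $\psi$ is not thick, every reachable set is meagre. The positive result holds more generally for kernels that are Lipschitz in $x$ and satisfy a coupling condition. Without that condition, thickness still gives global controllability in large time, and controllability in any time between states of small $L^2$ norm. This improves a theorem of De Leo, S\'anchez Fern\'andez de la Vega and Rial, which requires small states and a control acting on the whole exterior of an interval.

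\medskip
Keywords: Schr\"odinger--Poisson equation; Hartree potential; small-time global controllability; thick sets.

\medskip
AMS Subject Classification: 93B05, 81Q93, 35Q55.
\end{abstract}

\section{Introduction}

The subject of this paper is the exact controllability of
\begin{equation}\label{eq}
iu_t=-u_{xx}+\alpha(x)u+m(u)u+\psi(x)h(t,x),\qquad x\in\R,
\end{equation}
in the space $\cH=\{\phi\in H^1(\R):\mu^{1/2}\phi\in L^2(\R)\}$. Here $\mu\ge1$ is smooth and equals $|x|$ for $|x|\ge2$, the function $h$ is the control, and
\[
m(\phi)(x)=\int\varrho(x,y)|\phi(y)|^2\,dy .
\]
Throughout, $\alpha$ is real and Lipschitz, $\psi$ is real, bounded and Lipschitz, and $\varrho$ is real and measurable, with
\begin{equation}\label{kernel}
|\varrho(0,y)|\le\kappa\mu(y),\qquad |\varrho(x,y)-\varrho(x',y)|\le\kappa|x-x'|
\end{equation}
for some $\kappa>0$. The main example is the Schr\"odinger--Poisson model of semiconductor theory. Its kernel is $\pm|x-y|$, or $\pm(|x-y|-\mu(x))$ in the form used in \cite{DSR}. Constant electric fields, and the field of an integrable background charge, can be included in $\alpha$.

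We say that $u_0$ can be \emph{steered} to $u_T$ in time $T$ if there are $h\in L^2(0,T;\cH)$ and a solution $u\in C([0,T];\cH)$ of \eqref{eq} with $u(0)=u_0$ and $u(T)=u_T$. This solution is determined by $u_0$ and $h$ for the kernels of \cite{DSR}, and also whenever $\varrho(0,\cdot)=0$; see Lemma \ref{unique}.

De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite{DSR} consider smooth $\alpha$, kernels that also satisfy $|\varrho(x,y)|\le\mu(y)$, and a cutoff $\psi$ equal to $1$ outside a bounded interval. They prove that, for each $T>0$, any two states that are small enough in $\cH$ can be joined in time $T$. They also give negative results for two linear equations with compactly supported $\psi$. We remove the smallness assumption for the Schr\"odinger--Poisson model, and we determine exactly which $\psi$ give controllability.

Put $\omega=\{\psi\ne0\}$. We call $\psi$ \emph{thick} if
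\begin{equation}\label{thick}
\inf_{x\in\R}\int_x^{x+\ell}\psi(y)^2\,dy>0\quad\text{for some }\ell>0 .
\end{equation}
For instance, $\omega$ may be a periodic family of arbitrarily short intervals. We say that the \emph{coupling condition} holds if, for every measurable $F\subset\R\setminus\omega$,
\begin{equation}\label{coupling}
\varrho_x=0\ \text{ a.e. on }F\times F^c\quad\Longrightarrow\quad \varrho_x=0\ \text{ a.e. on }F\times F .
\end{equation}
This excludes an uncontrolled region that exerts a force on itself but feels none from outside. When $\psi$ is thick, it holds for the Poisson kernels, for all Lipschitz convolution kernels, and when $\varrho_x$ is analytic in $y$ (Lemma \ref{examples}). Our results, Theorems \ref{main} and \ref{negative}, are as follows.

\begin{itemize}
\item If $\psi$ is thick and \eqref{coupling} holds, every state of $\cH$ can be steered to every other in any time $T>0$.
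\item If $\psi$ is thick and the kernel only satisfies \eqref{kernel}, any two states can be joined in a time that depends only on a bound for their $L^2$ norms. Any prescribed time suffices if these norms are small enough, however large the norms in $\cH$.
\item If $\psi$ is not thick, the states reachable from a given one form a meagre subset of $\cH$. No bound on the time or on the control is assumed.
\end{itemize}

The second statement contains the controllability theorem of \cite{DSR} for all the kernels treated there. We do not know whether the first remains true without \eqref{coupling}, for example when $\varrho=\chi(x)\chi(y)$ with $\chi\in C_c^\infty$ supported in $\{\psi=0\}$.

For local nonlinearities, global controllability in large time goes back to Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{L1,L2}. The paper \cite{L2} also controls bounded sets of $H^1$ data that are small in $L^2$. Global results in arbitrary time are recent. Zhang and Li \cite{ZL} treat Lipschitz nonlinearities on certain bounded domains and logarithmic ones on an interval. Niu and Xiang \cite{NX} treat the cubic equation on the circle. These results do not cover the nonlocal problem \eqref{eq}. For linear equations on the line, observability from thick sets was proved in \cite{HWW} for the free equation, in \cite{SSY} for bounded continuous potentials and arbitrary time, and in \cite{CLL} for the potential $|x|$; see also \cite{W}. Those papers allow measurable sets, which we do not. We need instead estimates that are uniform over unbounded, time-dependent potentials.

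The proof uses the nonlinearity to enlarge the control region. A large charge, held in that region for a short time, multiplies the state by a phase $e^{-i\lambda W}$. On the set $\{W'\ne0\}$ this turns low frequencies into high ones, and high frequencies can be replaced quickly while the total charge stays bounded. That set then acts as a new control region. When no further enlargement is possible, \eqref{coupling} says that the nonlinear force vanishes on what remains.

Several ideas come from earlier work. Accelerating slow particles by a self-consistent field is the strategy of Glass \cite{G} and Glass and Han-Kwan \cite{GH} for the Vlasov--Poisson system, an instance of Coron's return method \cite{C}. The enlargement is a saturation argument in the spirit of \cite{AS}. Phases realized in small time, and their compositions, are used for bilinear controls in \cite{DN,BP}. Niu and Xiang \cite{NX} generate phases by injecting a wave of amplitude $\tau^{-1/2}$ for a time $\tau$. Their wave travels and produces a transport term, whereas ours stays in place and acts at a distance. The frequency analysis of the HUM operator, and its use for data with small low frequencies, follow Dehman and Lebeau \cite{DL}.

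Section 2 contains the estimates for the evolution and a fixed point lemma. Section 3 proves controllability, first for the linear system and then for the nonlinear one. Section 4 shows that thickness is necessary.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of $L^2=L^2(\R;\mathbb C)$, the latter linear in the first entry. The space $L^2(A)$ consists of the functions that vanish a.e.\ outside $A$.
\item $\|\phi\|_{\cH}^2=\|\phi_x\|^2+\|\mu^{1/2}\phi\|^2$. The embedding $\cH\subset L^2$ is compact.
\item $\Sigma\subset\cH$ is the space with norm $\|\phi\|_\Sigma^2=\|\phi_x\|^2+\|\mu\phi\|^2$.
\item $\cV_K$ is the set of continuous real functions $V$ on $[0,T]\times\R$ that are $K$-Lipschitz in $x$ and vanish at $x=0$. It carries the distance $\operatorname{dist}(V,\tilde V)=\sup\mu^{-2}|V-\tilde V|$.
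\item $\eta_\delta\ge0$ is a standard even mollifier supported in $(-\delta,\delta)$. Thus $\|\phi-\eta_\delta*\phi\|_{H^{-1}}\le\delta\|\phi\|$.
\end{itemize}
Constants $C$ may depend on $K$ and $T$, but never on the particular $V\in\cV_K$.

\subsection{Estimates for the evolution}

\begin{lemma}\label{prop}
For $V\in\cV_K$, the equation $iv_t=-v_{xx}+Vv$ has a unitary propagator $U(t,s)=U_V(t,s)$ on $L^2$ with the following properties.
\begin{itemize}
\item[(a)] $\|[\partial_x,U(t,s)]\phi\|\le K|t-s|\,\|\phi\|$ for $\phi\in H^1$.
\item[(b)] $\|[\beta,U(t,s)]\phi\|\le C|t-s|\,\|\beta'\|_{W^{1,\infty}}\|\phi\|_{H^1}$ if $\beta$ is real, $\beta'\in W^{1,\infty}$, $\phi\in H^1$ and $\beta\phi\in L^2$.
\item[(c)] For $\phi\in L^2$, the map $V\mapsto U_V(t,s)\phi\in L^2$ is continuous, uniformly in $t,s$.
\item[(d)] $\|U_V(t,s)\phi-\phi\|\to0$ as $|t-s|\to0$, uniformly in $T$, in $V\in\cV_K$, and in $\phi$ ranging over a compact subset of $L^2$.
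\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $V$ is bounded, so that the Dyson series converges in $L^2$ and in $H^1$. If $v=U(t,s)\phi$, then $v_x$ and $\beta v$ solve the same equation with sources $V_xv$ and $2\beta'v_x+\beta''v$. This gives (a), and (b) for bounded $\beta$. For general $\beta$, use $n\tanh(\beta/n)$ and let $n\to\infty$. In particular $U$ is bounded on $\Sigma$.

Let $\tilde v$ be the solution for another bounded potential $\tilde V\in\cV_K$. The derivative of $\|v-\tilde v\|^2$ is at most $2\int|V-\tilde V||v||\tilde v|\,dx$ in absolute value, so
\begin{equation}\label{contV}
\|U_V(t,s)\phi-U_{\tilde V}(t,s)\phi\|^2\le C\operatorname{dist}(V,\tilde V)\|\phi\|_\Sigma^2 .
\end{equation}
Differentiating $U(t,s)\phi$ in $s$ gives, for $\phi\in C_c^\infty$,
\begin{equation}\label{contt}
\|U(t,s)\phi-\phi\|\le|t-s|\big(\|\phi''\|+K\|x\phi\|\big).
\end{equation}
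A general $V$ is the limit in $\cV_K$ of its truncations $\max(-n,\min(V,n))$. By \eqref{contV} their propagators converge strongly, and all the estimates pass to the limit. Claims (c) and (d) follow from \eqref{contV} and \eqref{contt} by density.
\end{proof}

Consequently $U$ is uniformly bounded and strongly continuous on $H^1$, $\cH$ and $\Sigma$. By duality it is uniformly bounded on $H^{-1}$. For $u_0\in\cH$ and $f\in L^2(0,T;\cH)$, the formula
\begin{equation}\label{duhamel}
u(t)=U(t,0)u_0-i\int_0^tU(t,s)f(s)\,ds
\end{equation}
gives a solution in $C([0,T];\cH)$ of
\begin{equation}\label{lin}
iu_t=-u_{xx}+Vu+f .
\end{equation}
Conversely, a solution in $C([0,T];\cH)$ with $f\in L^2(0,T;L^2)$ satisfies \eqref{duhamel}. Indeed $u_t\in L^2(0,T;\cH')$, so the equation can be paired with $U(\cdot,t)\varphi$ for $\varphi\in\cH$.

\subsection{Existence of dynamics}

We make two reductions. First, \eqref{eq} is invariant under $(u,h)\mapsto(\bar u(T-t),\bar h(T-t))$, and $0$ is an equilibrium. To join $u_0$ to $u_T$ it is therefore enough to steer both $u_0$ and $\bar u_T$ to $0$.

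Second, let $\theta(t)=\int_0^t\big(\alpha(0)+m(u(s))(0)\big)ds$. The map $(u,h)\mapsto(e^{i\theta}u,e^{i\theta}h)$ is a bijection onto the solutions of \eqref{eq} with potential $\alpha-\alpha(0)$ and kernel $\varrho(x,y)-\varrho(0,y)$. It preserves the initial state and the property $u(T)=0$, and $\varrho_x$ is unchanged. So in proving controllability we may assume
\begin{equation}\label{norm}
\alpha(0)=0,\qquad\varrho(0,\cdot)=0 .
\end{equation}
Then $m$ is defined on all of $L^2$, and
\begin{equation}\label{m}
\|m(\phi)_x\|_{L^\infty}\le\kappa\|\phi\|^2,\qquad
|m(\phi)-m(\tilde\phi)|\le\kappa|x|\big(\|\phi\|+\|\tilde\phi\|\big)\|\phi-\tilde\phi\| .
\end{equation}
We write $K(M)=\|\alpha'\|_{L^\infty}+\kappa M^2$.

\begin{lemma}\label{schauder}
Assume \eqref{norm}. Let $u_0\in\cH$, $M>0$ and $K=K(M)$. Let $V\mapsto h_V$ be continuous from $\cV_K$ to $L^2(0,T;L^2)$, with range bounded in $L^2(0,T;\cH)$. Let $u_V$ solve \eqref{lin} with $f=\psi h_V$ and initial state $u_0$. If $\sup_t\|u_V(t)\|\le M$ for all $V$, then $(u_V,h_V)$ solves \eqref{eq} for some $V\in\cV_K$.
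\end{lemma}

\begin{proof}
The map $w\mapsto u_{\alpha+m(w)}$ sends the closed ball of radius $M$ in $C([0,T];L^2)$ into itself. It is continuous by \eqref{m}, \eqref{duhamel} and Lemma \ref{prop}(c). Its range is bounded in $C([0,T];\cH)\cap H^1(0,T;\cH')$, hence relatively compact in $C([0,T];L^2)$. Schauder's theorem gives a fixed point.
\end{proof}

In particular, under \eqref{norm}, every $u_0$ and $h$ give a solution with $\|u(t)\|\le\|u_0\|+\int_0^T\|\psi h\|\,dt$. The next lemma is not used in the later proofs.

\begin{lemma}\label{unique}
Suppose that either $|\varrho(x,y)|\le\kappa\mu(y)$ for all $x,y$, or $\varrho(0,\cdot)=0$. Then a solution of \eqref{eq} in $C([0,T];\cH)$ is determined by $u(0)$ and $h$.
\end{lemma}

\begin{proof}
A fixed phase removes $\alpha(0)$. In the first case $m:\cH\to W^{1,\infty}$ is Lipschitz on bounded sets, and the claim follows from \eqref{duhamel} with $V=\alpha$ and Gronwall's lemma.

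In the second case, let $u,v$ be two solutions. Put $w=v-u$, $V=\alpha+m(u)$ and $\beta_s=m(v(s))-m(u(s))$. Then $\beta_s(0)=0$ and $\|\beta_s'\|_{L^\infty}\le C\|\mu^{-1/2}w(s)\|$, with $C$ depending on $u,v$. For $\varphi\in C_c^\infty$,
\[
\langle w(t),\varphi\rangle=-i\int_0^t\Big(\langle U(t,s)v(s),\beta_s\varphi\rangle+\langle v(s),[\beta_s,U(s,t)]\varphi\rangle\Big)ds .
\]
The first term of the integrand is at most $C\|\beta_s'\|_{L^\infty}\|v(s)\|_{\cH}\|\mu^{1/2}\varphi\|$. The second is at most $C\|\beta_s'\|_{L^\infty}\|v(s)\|_{H^1}\|\varphi\|$. To see this for bounded $\beta_s$, move the commutator onto $v(s)$, apply Lemma \ref{prop}(b) to $\eta_1*\beta_s$, and use $|\beta_s-\eta_1*\beta_s|\le\|\beta_s'\|_{L^\infty}$. The unbounded case follows by truncation, since $U(s,t)\varphi\in\Sigma$. Thus $\|\mu^{-1/2}w(t)\|\le C\int_0^t\|\mu^{-1/2}w\|\,ds$, and $w=0$.
\end{proof}

\section{Controllability}

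In this section $\psi$ is thick. Since it is also Lipschitz, there are $\ell,\sigma,c>0$ and intervals
\[
I_j=(x_j-2\sigma,x_j+2\sigma)\subset(j\ell,(j+1)\ell),\qquad j\in\mathbb Z,
\]
on which $|\psi|\ge c$.

\subsection{Linear system}

The essential point of the next theorem is that $C_*$ depends on neither $K$ nor $T$.

\begin{theorem}\label{linear}
Let $\psi$ be thick and $K,T>0$. For each $V\in\cV_K$ there is a linear map $(r_0,r_1)\mapsto h_V$ on $L^2\times L^2$ such that the solution $q$ of \eqref{lin} with $f=\psi h_V$ and $q(0)=r_0$ satisfies $q(T)=r_1$. Moreover:
\begin{itemize}
\item[(a)] The map is bounded from $X\times X$ to $C([0,T];X)$, uniformly in $V$, for $X=L^2,\cH,\Sigma$.
\item[(b)] For fixed $r_0,r_1$, the control $h_V\in C([0,T];L^2)$ depends continuously on $V$.
\item[(c)] There are $C_*=C_*(\psi)$ and $N=N(K,T,\psi)$ such that
\[
\sup_t\|q(t)\|\le C_*\big(\|r_0\|+\|r_1\|\big)+N\big(\|r_0\|_{H^{-1}}+\|r_1\|_{H^{-1}}\big).
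\]
\end{itemize}
\end{theorem}

We use the Hilbert Uniqueness Method, after proving two lower bounds for
\[
\cO(\phi)=\Big(\int_0^T\|\psi\,U(t,0)\phi\|^2dt\Big)^{1/2}.
\]
In both proofs we may take $\phi\in\Sigma$, by density, and we write $v(t)=U(t,0)\phi$.

\begin{lemma}\label{high}
There is $C_0$, depending only on $\psi$, such that
\[
T^{1/2}\|\phi\|\le C_0\,\cO(\phi)+C\|\phi\|_{H^{-1}},\qquad\phi\in L^2,\ V\in\cV_K .
\]
\end{lemma}

\begin{proof}
Take $0\le\gamma_0\in C_c^\infty(-\sigma,\sigma)$ with integral $\ell$. Set $\gamma=\sum_j\gamma_0(\cdot-x_j)$ and $a(x)=\int_0^x(1-\gamma)$. Then $\gamma\le C_1\psi^2$ with $C_1=C_1(\psi)$. The function $a$ vanishes on $\ell\mathbb Z$, so it is bounded together with its derivatives.

Let $D=-i\partial_x$ and $J=D(1+D^2)^{-1}$. Since $i[D^2,a]=2a'D-ia''$,
\begin{align*}
\frac{d}{dt}\langle aJv,v\rangle={}&2\langle a'v,v\rangle-2\langle a'(1+D^2)^{-1}v,v\rangle\\
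&-i\langle a''Jv,v\rangle+i\langle a[V,J]v,v\rangle .
\end{align*}
The kernel of $[V,J]$ is $\frac i2(V(t,x)-V(t,y))\operatorname{sgn}(x-y)e^{-|x-y|}$. It is Lipschitz in $x$, and both it and its $x$-derivative are bounded by $K(1+|x-y|)e^{-|x-y|}$. By Schur's test $[V,J]$ is bounded from $L^2$ to $H^1$. Hence the last three terms, as well as $\langle aJv,v\rangle$, are bounded by $C\|v\|\|v\|_{H^{-1}}$. Integrating in time and using $a'=1-\gamma$, we get
\[
T\|\phi\|^2\le C_1\cO(\phi)^2+C\|\phi\|\|\phi\|_{H^{-1}} .
\]
Young's inequality gives the claim.
\end{proof}

\begin{lemma}\label{obs}
We have $\|\phi\|\le C\,\cO(\phi)$ for all $\phi\in L^2$ and $V\in\cV_K$.
\end{lemma}

\begin{proof}
We start with a Carleman estimate with a Gaussian weight, of the kind used in \cite{EKPV}. Let $P_0=i\partial_t+\partial_x^2$, $\nu=32(1+\ell^2)/T^2$ and
\[
\Phi_j=\tfrac12(x-x_j)^2-\nu(t-T/2)^2 .
\]
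With $y=x-x_j$, the symmetric and antisymmetric parts of $e^{s\Phi_j}P_0e^{-s\Phi_j}$ are
\[
P_+=i\partial_t+\partial_y^2+s^2y^2,\qquad P_-=-is\,\partial_t\Phi_j-2sy\partial_y-s .
\]
Their commutator is $[P_+,P_-]=4s(-\partial_y^2+s^2y^2)-2s\nu\ge4s^2-2s\nu$. Therefore
\begin{equation}\label{carleman}
s\|e^{s\Phi_j}g\|_{L^2(\R^2)}\le\|e^{s\Phi_j}P_0g\|_{L^2(\R^2)},\qquad s\ge\nu .
\end{equation}
This holds for $g\in C_c^\infty(\R^2)$ and, by mollification, for compactly supported $g$ with $g,P_0g\in L^2$.

Let $w=\eta_\delta*v$, where the convolution is in $x$ and $\delta<\min(\sigma,1)$. Then $P_0w=Vw+E$ with $\|E(t)\|\le K\delta\|\phi\|$. Choose $\chi_j\in C_c^\infty(x_j-\sigma,x_{j+1}+\sigma)$, equal to $1$ on $[x_j,x_{j+1}]$, with $C^2$ norms bounded in $j$. Choose $\zeta\in C_c^\infty(0,T)$ equal to $1$ on $[T/4,3T/4]$. Put $\theta_j(t)=\int_0^tV(t',x_j)\,dt'$ and $g=e^{i\theta_j}\zeta\chi_jw$. Then
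\[
P_0g=(V-V(t,x_j))g+e^{i\theta_j}\big(\zeta\chi_jE+i\zeta'\chi_jw+\zeta(2\chi_j'w_x+\chi_j''w)\big).
\]
On the support of $\chi_j$ we have $|x-x_j|\le2\ell$. So the first term is absorbed by the left side of \eqref{carleman} once $s\ge2K\ell+1$. On the same support $\Phi_j\le2\ell^2$, and $\Phi_j\le-2$ where $\zeta'\ne0$. For $t$ in the interval $I=\{|t-T/2|\le\nu^{-1/2}\}$ we have $\zeta=1$ and $\Phi_j\ge-1$. Finally,
\[
\|2\chi_j'w_x+\chi_j''w\|\le C\delta^{-1}\|v\|_{L^2(I_j\cup I_{j+1})} .
\]
We square \eqref{carleman} and sum over $j$. Since the supports have bounded overlap,
\[
\|w\|_{L^2(I\times\R)}\le C\big(e^{-s}+\delta e^{Cs}\big)\|\phi\|+C\delta^{-1}e^{Cs}\cO(\phi).
\]
For every $t$ we also have $\|\phi\|_{H^{-1}}\le C\|v(t)\|_{H^{-1}}\le C(\|w(t)\|+\delta\|\phi\|)$. Given $\eps>0$, choose first $s$ large and then $\delta$ small to obtain
\[
\|\phi\|_{H^{-1}}\le\eps\|\phi\|+C_\eps\cO(\phi).
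\]
Inserting this in Lemma \ref{high}, with $\eps$ small, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Let $S=\int_0^TU(0,t)\psi^2U(t,0)\,dt$. Since $\langle S\phi,\phi\rangle=\cO(\phi)^2$, Lemma \ref{obs} shows that $S$ is invertible on $L^2$ with $\|S^{-1}\|\le C$. Set
\[
d=U(0,T)r_1-r_0,\qquad\phi=S^{-1}d,\qquad h_V(t)=i\psi\,U(t,0)\phi .
\]
By \eqref{duhamel}, $q(T)=U(T,0)(r_0+S\phi)=r_1$. By Lemma \ref{prop}(c), $S$ is strongly continuous in $V$. So is $S^{-1}$, being uniformly bounded. This proves (b).

Let $\tau_y$ denote translation by $y$. Lemma \ref{prop}(a) and the boundedness of $\psi'$ give
\begin{equation}\label{transl}
\|[\tau_y,\psi\,U(t,0)]\|_{L^2\to L^2}\le C|y| .
\end{equation}
The same bound follows for $[\tau_y,S]$, and then for $[\tau_y,S^{-1}]=S^{-1}[S,\tau_y]S^{-1}$. Hence $S^{-1}$ is uniformly bounded on $H^1$. Next let $\beta=\mu^k/(1+\eps\mu^k)$, with $k\in\{\frac12,1\}$ and $0<\eps\le1$. By Lemma \ref{prop}(b), $[S,\beta]$ is bounded from $H^1$ to $L^2$, uniformly in $\eps$. Letting $\eps\to0$ in
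\[
\beta S^{-1}d=S^{-1}\beta d+S^{-1}[S,\beta]S^{-1}d
\]
shows that $S^{-1}$ is uniformly bounded on $\cH$ and on $\Sigma$. This proves (a).

For (c), put $\phi^\sharp=\phi-\eta_\delta*\phi$. By \eqref{transl}, $\cO(\phi^\sharp)\le2\cO(\phi)+C\delta\|\phi\|$. Lemmas \ref{high} and \ref{obs} then give, for a small $\delta=\delta(K,T,\psi)$,
\[
T^{1/2}\|\phi^\sharp\|\le2C_0\cO(\phi)+C\delta\|\phi\|\le(2C_0+1)\cO(\phi).
\]
Also $\|\eta_\delta*\phi\|_{H^1}\le C\|\phi\|\le C\cO(\phi)$. From $\cO(\phi)^2=\langle d,\phi^\sharp\rangle+\langle d,\eta_\delta*\phi\rangle$ we deduce
\[
\cO(\phi)\le(2C_0+1)T^{-1/2}\|d\|+C\|d\|_{H^{-1}} .
\]
Since $\|q(t)\|\le\|r_0\|+T^{1/2}\|\psi\|_{L^\infty}\cO(\phi)$, claim (c) follows.
\end{proof}

\subsection{Nonlinear system}

We now state the main result.

\begin{theorem}\label{main}
Let $\alpha$ be Lipschitz, let $\varrho$ satisfy \eqref{kernel}, and let $\psi$ be bounded, Lipschitz and thick.
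\begin{itemize}
\item[(a)] If the coupling condition \eqref{coupling} holds, then for all $T>0$ and all $u_0,u_T\in\cH$, the state $u_0$ can be steered to $u_T$ in time $T$.
\end{itemize}
The following statements hold without \eqref{coupling}.
\begin{itemize}
\item[(b)] For every $T>0$ there is $\delta>0$ such that $u_0\in\cH$ can be steered to $u_T\in\cH$ in time $T$ whenever $\|u_0\|,\|u_T\|\le\delta$.
\item[(c)] For every $R>0$ there is $T_R$ such that $u_0\in\cH$ can be steered to $u_T\in\cH$ in any time $T\ge T_R$ whenever $\|u_0\|,\|u_T\|\le R$.
\end{itemize}
\end{theorem}

We first check the coupling condition for the kernels named in the introduction.

\begin{lemma}\label{examples}
Let $\psi$ be thick and let $\varrho$ satisfy \eqref{kernel}. Then \eqref{coupling} holds in each of these cases:
\begin{itemize}
\item[(i)] $\varrho(x,y)=\lambda|x-y|+b_1(x)+b_2(y)$ with $\lambda\ne0$;
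\item[(ii)] $\varrho(x,y)=w(x-y)+b_2(y)$ with $w$ Lipschitz;
\item[(iii)] $\varrho_x(x,\cdot)$ is real analytic on $\R$ for a.e.\ $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F\subset\R\setminus\omega$, with $\varrho_x=0$ a.e.\ on $F\times F^c$. Case (iii) is immediate, since $F^c$ contains an interval. In case (i), $\varrho_x(x,\cdot)$ takes two different values on the two sides of $x$, and both sides contain intervals of $\omega$. So $F$ is null.

In case (ii) we may assume that $w$ is not constant. By Fubini's theorem,
\[
\int|w'(z)|\,|F\cap(F^c+z)|\,dz=0 .
\]
Hence the set $G$ of those $z$ for which $F^c+z\subset F^c$, up to a null set, has positive measure. It is closed under addition. By Steinhaus' theorem $G+G$ contains an interval, so $G$ contains a half-line. Countably many translates of the intervals $I_j\subset F^c$ by elements of this half-line cover $\R$. Again $F$ is null.
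\end{proof}

\emph{For the rest of this section we assume \eqref{norm}.} As explained in Section 2, it suffices to steer states to $0$ under this normalization.

\begin{lemma}\label{steer}
Let $M,T>0$, $K=K(M)$ and $N=N(K,T,\psi)$. Suppose that $z,r_0,r_1\in\cH$ satisfy
\[
\|z\|+C_*\big(\|r_0\|+\|r_1\|\big)+N\big(\|r_0\|_{H^{-1}}+\|r_1\|_{H^{-1}}\big)\le M .
\]
Then, for some $V\in\cV_K$, the state $z+r_0$ can be steered to $U_V(T,0)z+r_1$ in time $T$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{schauder} to the controls of Theorem \ref{linear}. For these controls $u_V(t)=U_V(t,0)z+q(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
Take $M=1$, $z=r_1=0$ and $r_0=u_0$ in Lemma \ref{steer}. It shows that $u_0$ can be steered to $0$ in a prescribed time as soon as $(C_*+N)\|u_0\|\le1$. This gives (b).

For (c), take $M=2R$, $T=1$ and $\vartheta=(1+C_*+N)^{-1}$. Apply the lemma with $z=(1-\vartheta)u_0$, $r_0=\vartheta u_0$ and $r_1=0$. Every $u_0$ with $\|u_0\|\le R$ is steered in unit time to a state of norm $(1-\vartheta)\|u_0\|$. After a number of such steps depending only on $R$, part (b) applies.
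\end{proof}

Part (a) requires four more lemmas. Distances are measured in $L^2$ unless another norm is indicated. The first lemma says that high frequencies of any size can be exchanged quickly.

\begin{lemma}\label{exchange}
Let $z\in L^2$, $R>\|z\|$ and $\eps>0$. There is $\delta>0$ with the following property. If $u_0\in\cH$ and $u_1\in L^2$ satisfy $\|u_k\|\le R$ and $\|u_k-z\|_{H^{-1}}<\delta$ for $k=0,1$, then $u_0$ can be steered to within $\eps$ of $u_1$ in a time at most $\eps$.
\end{lemma}

\begin{proof}
Put $M=R+4C_*R+1$ and $K=K(M)$. By Lemma \ref{prop}(d), choose $0<\tau\le\eps$ such that $\|U_V(\tau,0)z-z\|\le\eps/2$ for all $V\in\cV_K$. Then choose $\delta\le\eps/8$ with $4\delta N(K,\tau,\psi)\le1$.

After moving $u_1$ by less than $\eps/8$, keeping the hypotheses, we may assume $u_1\in\cH$. Take $z'\in\cH$ with $\|z'\|\le R$ and $\|z'-z\|<\delta$. Lemma \ref{steer} applies to $z'$ and $r_k=u_k-z'$. It steers $u_0$ to $u_1+U_V(\tau,0)z'-z'$, which is within $\eps/2+2\delta$ of $u_1$.
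\end{proof}

Call a continuous map $Q:L^2\to L^2$ \emph{fast} if, for every $\eps>0$, every $u\in\cH$ can be steered to within $\eps$ of $Q(u)$ in a time at most $\eps$. Compositions of fast maps are fast. Call a measurable set $A$ \emph{accessible} if the translation $u\mapsto u+g$ is fast for every $g\in L^2(A)$. The functions $g$ that define fast translations form a set closed under sums and $L^2$ limits. Hence a countable union of accessible sets is accessible.

The set $\omega$ is accessible. Indeed, the functions $g=\psi g_0$ with $g_0\in C_c^\infty$ are dense in $L^2(\omega)$. Starting from $u$, the control $h=ig_0/\tau$ on $[0,\tau]$ gives a solution of norm at most $M=\|u\|+\|g\|$. Its final state is
\[
U_V(\tau,0)u+\frac1\tau\int_0^\tau U_V(\tau,s)g\,ds,\qquad V\in\cV_{K(M)} .
\]
By Lemma \ref{prop}(d), this tends to $u+g$ as $\tau\to0$.

The next lemma lets us follow a curve that nearly solves the equation outside an accessible set. For $p\in C([0,T];\Sigma)$ put
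\begin{gather*}
\cE(p)=ip_t+p_{xx}-(\alpha+m(p))p,\\
L(p)=\kappa\Big(1+2\sup_t\|p(t)\|\Big)\sup_t\|xp(t)\| .
\end{gather*}

\begin{lemma}\label{track}
Let $A$ be accessible, $u_0\in\cH$, and $p\in C([0,T];\Sigma)$ with $\cE(p)\in C([0,T];L^2)$. If
\[
e^{TL(p)}\Big(\|u_0-p(0)\|+\int_0^T\|\one_{A^c}\cE(p)\|\,dt\Big)<\eps\le1,
\]
then $u_0$ can be steered to within $\eps$ of $p(T)$ in a time at most $2T$.
\end{lemma}

\begin{proof}
Write $\cE=\cE(p)$, $L=L(p)$, $M=1+\sup_t\|p\|$, $\delta=T/n$ and $t_j=j\delta$. Suppose we have reached $u_j\in\cH$ with $d_j:=\|u_j-p(t_j)\|\le1$. Let $u$ be an uncontrolled solution on $[t_j,t_{j+1}]$ that starts at $u_j$. Then $\|u\|\le M$, so $V=\alpha+m(u)$ is $K(M)$-Lipschitz, and
\[
(p-u)(t)=U_V(t,t_j)(p(t_j)-u_j)-i\int_{t_j}^tU_V(t,s)\big[(m(p)-m(u))p+\cE\big](s)\,ds .
\]
By \eqref{m}, $\|(m(p)-m(u))p\|\le L\|p-u\|$. Hence $\|p-u\|\le d_j+O(\delta)$ on this interval. By Lemma \ref{prop}(d) and the uniform continuity of $\cE$,
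\[
\int_{t_j}^{t_{j+1}}U_V(t_{j+1},s)\cE(s)\,ds=\delta\,\cE(t_j)+o(\delta).
\]
These error terms are uniform in $j$ and $u_j$.

Since $A$ is accessible, we can steer $u(t_{j+1})$, in a further time at most $\delta$, to a state $u_{j+1}$ within $\delta^2$ of $u(t_{j+1})-i\delta\one_A\cE(t_j)$. Then
\[
d_{j+1}\le(1+L\delta)d_j+\delta\|\one_{A^c}\cE(t_j)\|+o(\delta).
\]
For large $n$, induction on $j$ gives
\[
d_j\le e^{TL}\Big(d_0+\int_0^T\|\one_{A^c}\cE\|\,dt+o(1)\Big)<\eps,\qquad j\le n .
\]
In particular the assumption $d_j\le1$ holds at every step.
\end{proof}

We now place a large charge in an accessible set. A rapid oscillation in time keeps the charge from leaking out, even when the set is only measurable.

\begin{lemma}\label{kick}
Let $A$ be accessible, let $b\in L^2(A)$ have compact support, and put $W=m(b)$. Then $u\mapsto e^{-i\lambda W}u$ is fast for every $\lambda\ge0$.
\end{lemma}

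\begin{proof}
Replacing $b$ by $\lambda^{1/2}b$, we may take $\lambda=1$. Fix $u\in\cH$ and $0<\eps\le1$. Choose $z\in C_c^\infty$, and then a real $\tilde W\in C^\infty$, such that
\begin{equation}\label{choice}
e^{2\kappa\|b\|\|xb\|}\big(\|u-z\|+\|(W-\tilde W)z\|\big)<\eps .
\end{equation}
For $\Omega>0$ let $b_\Omega=\Omega(\Omega-\partial_x^2)^{-1}b$. This is the convolution of $b$ with $\frac12\sqrt\Omega\,e^{-\sqrt\Omega|x|}$. So $b_\Omega\in H^2\cap\Sigma$, and $\|\mu(b_\Omega-b)\|\to0$ as $\Omega\to\infty$. On $[0,\tau]$ define
\[
p=p_1+p_2,\qquad p_1=e^{-it\tilde W/\tau}z,\qquad p_2=\tau^{-1/2}e^{i\Omega t}b_\Omega .
\]
We let first $\Omega\to\infty$ and then $\tau\to0$. In this limit $\tau L(p)\to2\kappa\|b\|\|xb\|$.

The function $(i\partial_t+\partial_x^2)p_2=-\Omega\tau^{-1/2}e^{i\Omega t}b$ vanishes outside $A$. Hence, on $A^c$,
\[
\cE(p)=\tau^{-1}\big(\tilde W-\tau m(p)\big)p_1+(\partial_x^2-\alpha)p_1-(\alpha+m(p))\tau^{-1/2}e^{i\Omega t}(b_\Omega-b).
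\]
For fixed $\tau$, the last term tends to $0$ in $C([0,\tau];L^2)$ as $\Omega\to\infty$. The middle term is bounded in $L^2$ independently of $\tau$ and $\Omega$. For the first term, \eqref{m} gives
\[
|\tau m(p)-W|=|m(\tau^{1/2}p)-m(e^{i\Omega t}b)|\le C|x|\big(\tau^{1/2}+\|b_\Omega-b\|\big),
\]
with $C$ independent of $\tau\le1$ and $\Omega$. Therefore
\begin{equation}\label{resid}
\limsup_{\tau\to0}\ \limsup_{\Omega\to\infty}\int_0^\tau\|\one_{A^c}\cE(p)\|\,dt\le\|(W-\tilde W)z\| .
\end{equation}

Take $\tau$ small and then $\Omega$ large, so that in particular $\tau^{-1/2}\|b_\Omega-b\|\le\tau<\eps$. Since $A$ is accessible, we can steer $u$ to within $\tau$ of $u+\tau^{-1/2}b$ in a time at most $\tau$. The state reached is within $\|u-z\|+2\tau$ of $p(0)$. By \eqref{choice}, \eqref{resid} and Lemma \ref{track}, it can be steered to within $\eps$ of $p(\tau)$. Finally, translate by $-\tau^{-1/2}e^{i\Omega\tau}b$, with error and duration at most $\tau$. We end within $3\eps$ of $e^{-i\tilde W}z$, hence within $4\eps$ of $e^{-iW}u$. The total time is at most $4\tau$.
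\end{proof}

\begin{lemma}\label{gain}
Let $W$ be real and Lipschitz, and suppose that $u\mapsto e^{-i\lambda W}u$ is fast for all $\lambda\ge0$. Then $\{W'\ne0\}$ is accessible.
\end{lemma}

\begin{proof}
At most countably many level sets $\{W=c_k\}$ have positive measure. Let $Z$ be their union. Since $W'=0$ a.e.\ on $Z$, it suffices to show that $Z^c$ is accessible.

We claim that there are $\lambda_n\ge0$ such that
\begin{equation}\label{weak}
e^{\pm i\lambda_nW}\phi\to\one_Z\phi\quad\text{in }H^{-1},\qquad\text{for every }\phi\in L^2 .
\end{equation}
We use Wiener's averaging argument. For $f\in L^1(Z^c)$, dominated convergence gives
\[
\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\Big|\int e^{i\lambda W}f\,dx\Big|^2d\lambda=\iint_{\{W(x)=W(y)\}}f(x)\overline{f(y)}\,dx\,dy=0 .
\]
Let $(f_k)$ be dense in $L^1(Z^c)$. The set of $\lambda\ge0$ with $|\int e^{i\lambda W}f_k|<1/n$ for all $k\le n$ thus has density one. The set of $\lambda\ge0$ with $|e^{i\lambda c_k}-1|<1/n$ for all $k\le n$ has positive lower density. This follows from the Kronecker--Weyl theorem: a one-parameter subgroup of a torus is equidistributed in its closure. Choose $\lambda_n$ in both sets. Then $e^{\pm i\lambda_nW}\phi\to\one_Z\phi$ weakly in $L^2$. All these functions are dominated by $|\phi|$, so Rellich's theorem gives \eqref{weak}.

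Now let $u\in\cH$, $g\in L^2(Z^c)$ and $\eps>0$. Put $g_1=\one_{Z^c}u+g$, so that $u+g=\one_Zu+g_1$, and put $R=\|u\|+\|g_1\|+1$. Let $\delta_2$ be given by Lemma \ref{exchange} for $(u+g,R,\eps)$. Put $\eps_1=\min(\eps,\delta_2/4,1/2)$, and let $\delta_1$ be given by that lemma for $(u,R,\eps_1)$. By \eqref{weak} there is $\lambda\ge0$ with
\[
\|e^{i\lambda W}g_1\|_{H^{-1}}<\delta_1,\qquad\|e^{-i\lambda W}u-\one_Zu\|_{H^{-1}}<\delta_2/2 .
\]
We make three moves, each in a time at most $\eps$. First, Lemma \ref{exchange} steers $u$ to within $\eps_1$ of $u+e^{i\lambda W}g_1$. Second, the fast map $e^{-i\lambda W}$ brings us to within $2\eps_1$ of $e^{-i\lambda W}u+g_1$. The state reached has norm at most $R$, and its $H^{-1}$ distance to $u+g$ is less than $\delta_2$. Third, Lemma \ref{exchange} steers it to within $\eps$ of $u+g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
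Fix $u_0\in\cH$, $T>0$ and $0<\eps\le1$. We show that $u_0$ can be steered, in a time at most $3T$, to a state of norm less than $2\eps$. Since $T$ and $\eps$ are arbitrary, part (b) then completes the proof.

\medskip\noindent\emph{Step 1: a maximal accessible set.}
Choose accessible sets whose Gaussian measures tend to the supremum over all accessible sets. Let $A$ be their union with $\omega$. Then $A$ is accessible, and it contains every accessible set up to a null set.

Apply Lemmas \ref{kick} and \ref{gain} with $b=\one_{A\cap I}$, where $I$ is a bounded interval with rational endpoints. By maximality,
\[
\int_{A\cap I}\varrho_x(x,y)\,dy=0\quad\text{for a.e. }x\in A^c .
\]
As $I$ varies, this gives $\varrho_x=0$ a.e.\ on $A^c\times A$. The coupling condition with $F=A^c$ yields
\begin{equation}\label{noforce}
\varrho_x=0\quad\text{a.e. on }A^c\times\R .
\end{equation}

\noindent\emph{Step 2: a linear trajectory.}
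Apply Lemma \ref{steer} with $M=\|u_0\|+1$, $r_0=u_0-z$ and $r_1=0$, where $z\in C_c^\infty$ is close enough to $u_0$. It steers $u_0$ in time $T$ to a state $u_1=U_V(T,0)z\in\Sigma$.

Theorem \ref{linear}, with potential $\alpha$, gives $q\in C([0,T];\Sigma)$ such that
\[
iq_t+q_{xx}-\alpha q=\psi h,\qquad q(0)=u_1,\qquad q(T)=0 .
\]
Extend $q$ and $h$ by zero for $t>T$. Take $\zeta\in C_c^\infty(\R;[0,1])$ equal to $1$ near $0$, and put
\[
v(t,x)=\zeta(\delta x)\int\eta_\delta(s)\,q(t+\delta+s,x)\,ds .
\]
Then $v\in C^\infty([0,T];\Sigma)$ has compact support in $x$, $v(T)=0$ and $L(v)\le L(q)$. The function $E=iv_t+v_{xx}-\alpha v$ belongs to $C([0,T];L^2)$, and hence so does $v_{xx}$. Outside $\omega$, $E$ contains only terms with derivatives of $\zeta(\delta x)$. We can therefore fix $\delta$ so small that
\begin{equation}\label{small}
e^{TL(q)}\Big(\|u_1-v(0)\|+\int_0^T\|\one_{A^c}E\|\,dt\Big)<\eps .
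\end{equation}

\noindent\emph{Step 3: removing the nonlinear potential.}
Let
\[
\Theta(t)=\int_0^tm(v(s))\,ds,\qquad p_0=e^{-i\Theta}v,\qquad g=-i\Theta_xe^{-i\Theta}v .
\]
Then $p_0\in C([0,T];\Sigma)$ and $m(p_0)=m(v)$. A direct computation gives
\begin{equation}\label{Ep0}
\cE(p_0)=e^{-i\Theta}(E-i\Theta_xv_x)+g_x .
\end{equation}
By \eqref{noforce}, $\Theta_x\in C^1([0,T];L^\infty)$ vanishes outside $A$. Thus $g\in C^1([0,T];L^2(A))$. The term $g_x$ lies only in $H^{-1}$, so we correct $p_0$ before using Lemma \ref{track}.

Let $Y$ be the closure of $L^2(A)$ in $H^{-1}$. If $\varphi\in H^1$ annihilates $L^2(A)$, then $\varphi=0$ a.e.\ on $A$, and hence $\varphi'=0$ a.e.\ on $A$. By the Hahn--Banach theorem, $\partial_x$ maps $L^2(A)$ into $Y$. So $g_x\in C^1([0,T];Y)$.

Take increasing finite-dimensional subspaces of $L^2(A)$ whose union is dense in $Y$. Let $\Pi_n$ be the $H^{-1}$-orthogonal projections onto them, and put
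\[
f_n=\Pi_ng_x\in C^1([0,T];L^2(A)),\qquad w_n=(1-\partial_x^2)^{-1}(g_x-f_n).
\]
Then $w_n\to0$ in $C^1([0,T];H^1)$. Let $\chi\in C_c^\infty(\R)$ equal $1$ near the spatial support of $v$, and set $p_n=p_0+\chi w_n$. We have $p_n\to p_0$ in $C([0,T];\Sigma)$ and
\[
(\chi w_n)_{xx}=-g_x+\chi f_n+(\chi+\chi'')w_n+2\chi'(w_n)_x .
\]
By \eqref{m}, the map $p\mapsto(\alpha+m(p))p$ from $\Sigma$ to $L^2$ is Lipschitz on bounded sets. Together with \eqref{Ep0}, this gives
\[
\cE(p_n)=e^{-i\Theta}(E-i\Theta_xv_x)+\chi f_n+o(1)\quad\text{in }C([0,T];L^2).
\]
Hence $\one_{A^c}\cE(p_n)\to\one_{A^c}e^{-i\Theta}E$ in $C([0,T];L^2)$. Also $L(p_n)\to L(v)\le L(q)$, $p_n(0)\to v(0)$ and $p_n(T)\to0$. By \eqref{small}, Lemma \ref{track} applies to $u_1$ and $p_n$ for large $n$. It steers $u_1$, in a time at most $2T$, to a state of norm less than $2\eps$.
\end{proof}

\section{Non controllability for controls that are not thick}

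We return to \eqref{eq} without the normalization \eqref{norm}. As in the linear theory \cite{HWW,CLL}, the obstruction comes from wave packets placed in long intervals on which $\psi$ is small.

\begin{theorem}\label{negative}
Let $\alpha$ be Lipschitz, let $\varrho$ satisfy \eqref{kernel}, and let $\psi$ be bounded and Lipschitz but not thick. For every $u_0\in\cH$, the states to which $u_0$ can be steered in some finite time form a meagre subset of $\cH$.
\end{theorem}

\begin{proof}
Since \eqref{thick} fails and $\psi$ is Lipschitz, there are points $y_k$ with $\sup_{|x-y_k|\le k}|\psi(x)|\to0$. We may assume $|y_k|\to\infty$; this is automatic unless $\psi\equiv0$. Put $\beta_k(x)=(1+(x-y_k)^2)^{1/2}$. Then
\[
\|\beta_k^{-1/2}\psi\|_{L^\infty}\to0,\qquad\mu(y_k)\le C\mu(x)\beta_k(x).
\]
Fix $\varphi\in C_c^\infty$ with $\|\varphi\|=1$. Let $\varphi_k=\varphi(\cdot-y_k)$ and $\Lambda_k(f)=\mu(y_k)^{1/2}\langle f,\varphi_k\rangle$. Since $\|\varphi_k\|_{\cH}\le C\mu(y_k)^{1/2}$,
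\begin{equation}\label{lower}
\inf_k\|\Lambda_k\|_{\cH'}>0 .
\end{equation}

Let $\mathcal R_n$ be the set of states reached from $u_0$ in a time $T\le n$ with $\|h\|_{L^2(0,T;\cH)}\le n$. We show that $\Lambda_k\to0$ uniformly on $\mathcal R_n$. The change of phase in Section 2 affects neither $|\Lambda_k(u(T))|$ nor the norm of $h$, so we may assume \eqref{norm}. For the solutions in question $\|u(t)\|\le\|u_0\|+n^{3/2}\|\psi\|_{L^\infty}$. Hence $V=\alpha+m(u)\in\cV_K$, with the same $K$ for all of them.

Put $v_k(t)=U_V(t,T)\varphi_k$. Lemma \ref{prop}(b) gives $\|\beta_kv_k(t)\|\le C_n$, and therefore
\[
\mu(y_k)^{1/2}|\langle f,v_k(t)\rangle|\le C_n\|\beta_k^{-1/2}\mu^{1/2}f\|,\qquad f\in\cH .
\]
By \eqref{duhamel},
\[
|\Lambda_k(u(T))|\le C_n\Big(\|\beta_k^{-1/2}\mu^{1/2}u_0\|+n^{3/2}\|\beta_k^{-1/2}\psi\|_{L^\infty}\Big).
\]
The right side does not depend on the solution, and it tends to $0$ as $k\to\infty$. If the closure of $\mathcal R_n$ contained a ball of $\cH$, we would get $\|\Lambda_k\|_{\cH'}\to0$, contrary to \eqref{lower}. So each $\mathcal R_n$ is nowhere dense, and their union is meagre.
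\end{proof}

Theorems \ref{main} and \ref{negative}, Lemma \ref{examples} and Baire's theorem give the following characterization.

\begin{corollary}
Let $\alpha$ be Lipschitz and let $\psi$ be bounded and Lipschitz. Let $\varrho$ be one of the kernels of Lemma \ref{examples}, for instance $\pm|x-y|$ or $\pm(|x-y|-\mu(x))$. The following are equivalent.
\begin{itemize}
\item[(i)] $\psi$ is thick.
\item[(ii)] For some $u_0\in\cH$, the set of states reachable from $u_0$ in finite time has an interior point in $\cH$.
\item[(iii)] Every state of $\cH$ can be steered to every other in every time $T>0$.
\end{itemize}
\end{corollary}

\end{document}
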